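# Calibrated, Efficient and Robust Approximate Bayesian Computation with the Hellinger Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier (2020) gives a Bernstein–von Mises theorem for minimum distance approximate Bayesian computation (ABC). It requires a correct model, a simulated sample size $m$ equal to the observed size $n$, and a tolerance $\epsilon_n=o(n^{-1/2})$. For the Hellinger distance between count frequencies or histograms, we prove such a theorem for any limiting ratio $m/n\in(0,\infty)$, for tolerances with $\sqrt n\epsilon_n\to\infty$, and uniformly over shrinking Hellinger neighborhoods of the model. We find the limiting variance, the acceptance probability, and the sharp tolerance at which $\sqrt n$-concentration is lost. With $m/n\to c>1$ and $\hat k$ occupied cells, keeping the fraction $n^{-d/2}(1-n/m)^{\hat k/2}$ of the simulations recovers the exact posterior of a $d$-dimensional parameter when the model is correct. The same rule attains the optimal risk under local misspecification and remains stable under global misspecification. At tolerances $o(n^{-1/2})$, by contrast, one outlier can make the posterior mean diverge.

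## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, ABC builds a posterior from the parameter values whose simulated data fall within a tolerance $\epsilon$ of the observations. Frazier (2020) proposed measuring this closeness by a minimum distance criterion (MD-ABC). The central case is the Hellinger distance, whose minimizer is both efficient and robust (Beran, 1977). Theorem 4.2 and Corollary 4.2 of Frazier (2020) state that the MD-ABC posterior is asymptotically normal and that its mean is equivalent to the minimum distance estimator. Besides high-level conditions, they require a correct model, $m=n$ and $\sqrt n\epsilon_n\to0$.

The last requirement works against the purpose of the method. With $k$ cells, two samples from one distribution lie at Hellinger distance of order $\sqrt{k/n}$, far above such a tolerance. For count data, the tolerance also forces the simulator to reproduce every outlier.

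In Section 4 we determine the posterior on the scale $4n\epsilon_n^2/k\to\rho>0$, with $k\to\infty$ and $m/n\to c$. If $\rho<1+1/c$, it is asymptotically normal around the minimum Hellinger distance estimator, and its precision is $\beta$ times that of the exact posterior, where
$$\beta=c(1-u),\qquad u^2+u/c=\rho,\qquad 0<u<1 .$$
If $\rho\ge1+1/c$, it does not concentrate at rate $\sqrt n$. For $c>1$, the value $\rho=1-1/c$ gives $\beta=1$, and Section 3 gives two data-driven rules that select it. With these rules a single ABC posterior is efficient, has correct coverage, and is optimally robust over Hellinger neighborhoods. Section 5 verifies the assumptions in examples and shows that robustness can fail when $\sqrt n\epsilon_n<1$.

## 2 Implicit Models and ABC Inference

### 2.1 Implicit Models

The observations $y_{1:n}$ are i.i.d. on a measurable space $\mathcal Y$, with empirical measure $\hat\mu_n$. Their law need not belong to the model $\{\mu_\theta:\theta\in\Theta\subset\mathbb R^d\}$, on which we place a prior $\Pi$. For each $\theta$ we can simulate $m$ i.i.d. draws from $\mu_\theta$. Their joint law is $\mu_\theta^{(m)}$ and their empirical measure is $\hat\mu_{\theta,m}$.

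### 2.2 Approximate Bayesian Computation

ABC draws $\theta\sim\Pi$, simulates, and keeps $\theta$ if $\mathcal D(\hat\mu_{\theta,m},\hat\mu_n)\le\epsilon$ for a chosen distance $\mathcal D$. The ABC likelihood, acceptance probability and posterior are
$$L_\epsilon(\theta)=\mu_\theta^{(m)}[\mathcal D(\hat\mu_{\theta,m},\hat\mu_n)\le\epsilon],\qquad \mathrm{acc}(\epsilon)=\int L_\epsilon\,d\Pi,\qquad \Pi_\epsilon(d\theta\mid y_{1:n})=\frac{L_\epsilon(\theta)\Pi(d\theta)}{\mathrm{acc}(\epsilon)} .$$

For a fixed number of $\sqrt n$-consistent summaries, unadjusted ABC has the correct Gaussian limit only when $\sqrt n\epsilon_n\to0$ (Frazier et al., 2018; Li and Fearnhead, 2018). Bernton et al. (2019) and Legramanti et al. (2025) bound concentration rates for distances between empirical measures, and Nguyen (2026) does so for a growing number of summaries. For classifier-based discrepancies, Wang et al. (2022) find the limiting shape when the tolerance dominates the estimation error, and a Gaussian limit when acceptance is replaced by exponential weighting. Robust and efficient posteriors that evaluate the model density are due to Hooker and Vidyashankar (2014) and Baraud and Birgé (2020).

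Two earlier ideas are close to ours. Miller and Dunson (2019) use a normal approximation on a fixed finite space to relate relative entropy neighborhoods of exponentially distributed radius to a tempered likelihood. Ratmann et al. (2013) calibrate the tolerance and the simulated sample size together, using equivalence tests on summaries. We know of no earlier version of Theorem 4.2 below.

## 3 Hellinger Distance Based ABC Inference

Write $\mathcal H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

**Definition 3.1.** Let $\{A_j\}=\{A_{n,j}\}$ be a finite or countable, non-random, measurable partition of $\mathcal Y$. Hellinger ABC takes $\mathcal D=\mathcal H_n$, where
$$\mathcal H_n^2(\mu,\nu)=\sum_j\Big\{\sqrt{\mu(A_j)}-\sqrt{\nu(A_j)}\Big\}^2\le\mathcal H^2(\mu,\nu).$$

For count data the cells can be singletons. Then $\mathcal H_n=\mathcal H$, and the method is exactly that of Frazier (2020). For continuous data, $\mathcal H_n$ compares histograms where that paper compares kernel density estimates.

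**Definition 3.2.** For $\alpha\in(0,1)$ let $\epsilon(\alpha)=\min\{\epsilon\ge0:\mathrm{acc}(\epsilon)\ge\alpha\}$. Let $\hat k$ be the number of cells that contain an observation. For $m>n$, the *plug-in tolerance* and the *quantile tolerance* are
$$\epsilon_n^\circ=\Big\{\frac{\hat k}4\Big(\frac1n-\frac1m\Big)\Big\}^{1/2},\qquad \hat\epsilon_n=\epsilon(\alpha_n),\quad\text{where }\ \alpha_n=n^{-d/2}\Big(1-\frac nm\Big)^{\hat k/2}.$$

**Remark 3.1.** The following heuristic is not used in the proofs. Exact Bayes conditions on the first $n$ simulated points being equal to the data, and $\epsilon_n^\circ$ is the typical distance between a sample of size $m$ and its first $n$ points.

## 4 Theoretical Properties

We write $|\cdot|$ for the Euclidean norm and $\varphi(\cdot\,;0,V)$ for the $\mathcal N(0,V)$ density. The positive constants $C$ and $\kappa$ may change from line to line. All limits are taken as $n\to\infty$ with $m/n\to c\in(0,\infty)$. Proofs are in the Appendix.

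### 4.1 Posterior Concentration

The first result needs neither regularity nor correct specification. For a probability measure $\nu$, put $v_m(\nu)=[\sum_j\min\{1/m,\nu(A_j)\}]^{1/2}$.

**Theorem 4.1.**

(i) Suppose $\Pi[\mathcal H_n(\mu_\theta,\mu_{\theta_0})\le\delta]\ge2\alpha$ for some $\theta_0\in\Theta$. For every data set and every $x>0$,
$$\Pi_{\epsilon(\alpha)}\Big[\mathcal H_n(\mu_\theta,\hat\mu_n)>\mathcal H_n(\mu_{\theta_0},\hat\mu_n)+3\delta+2v_m(\mu_{\theta_0})+\sqrt{\tfrac{x+\log(1/\alpha)}m}\ \Big|\ y_{1:n}\Big]\le e^{-x}.$$

(ii) Let $c>1$, let the partition be fixed or have $o(n)$ cells, and let $\Pi$ charge every Hellinger ball centered in the model. If the data come from any fixed law $Q$, then for every $\eta>0$,
$$\Pi_{\hat\epsilon_n}\Big[\mathcal H_n(\mu_\theta,Q)>\inf_{\theta_0\in\Theta}\mathcal H(\mu_{\theta_0},Q)+\eta\ \Big|\ y_{1:n}\Big]=o_p(1).$$

**Remark 4.1.** The proof is the usual prior mass argument (Frazier et al., 2018; Bernton et al., 2019). It shows that $\hat\epsilon_n$, which is designed for the correct model, adjusts to an unknown amount of misspecification.

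### 4.2 Asymptotic Behavior of the Posterior and Its Mean

Fix an interior point $\theta_\star$ of $\Theta$ and write $\mu_\star=\mu_{\theta_\star}$.

**Assumption 4.1.** The model has densities $f_\theta$. It is differentiable in quadratic mean at $\theta_\star$, with score $\dot\ell$ and nonsingular Fisher information $I_\star$.

**Assumption 4.2.** The prior has a finite mean and a density $\pi$ that is continuous and positive at $\theta_\star$.

Let $p_j=\mu_\star(A_j)$. Let $\dot\ell_j$ be the $\mu_\star$-average of $\dot\ell$ over $A_j$, with $\dot\ell_j=0$ if $p_j=0$. The effective number of cells is
$$k_n=\sum_j\min(1,np_j).$$

**Assumption 4.3.** The functions $\sum_j\dot\ell_j1_{A_j}$ converge to $\dot\ell$ in $L^2(\mu_\star)$. Moreover, $\mathcal H_n(\mu_\theta,\mu_\star)\ge\kappa\min(1,|\theta-\theta_\star|)$ for all $\theta$ and all large $n$.

**Assumption 4.4.** We have $k_n\to\infty$ and, for every $K\ge1$:

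(i) $\#\{j:np_j\ge K\}/k_n\to1$;

(ii) $\sum_j(1+|\dot\ell_j|)\min(1,np_j)=o(\sqrt n)$;

(iii) $\displaystyle\sup_{0<|x|\le K\sqrt{k_n/n}}|x|^{-2}\sum_j\Big\{\sqrt{\mu_{\theta_\star+x}(A_j)}-\sqrt{p_j}\big(1+\tfrac12x'\dot\ell_j\big)\Big\}^2=o(1/k_n)$.

**Assumption 4.5.** The data are i.i.d. from $Q_n$, where $\sqrt n\,\mathcal H(Q_n,\mu_\star)$ is bounded.

**Remark 4.2.** Cells may have arbitrarily small or zero probability, and $Q_n$ may put mass on them. No limit theorem for the simulated distance is assumed.

Condition 4.4(ii) implies $k_n=o(\sqrt n)$, and for smooth models it also implies (iii). Indeed, suppose that near $\theta_\star$ the density $f_\theta$ is positive and twice continuously differentiable in $\theta$, also under the integral sign, with $\int(|\dot f_\theta|^4/f_\theta^3+|\ddot f_\theta|^2/f_\theta)$ bounded. By Jensen's inequality, the second derivatives of $(\sqrt{\mu_\theta(A_j)})_j$ are bounded in $\ell^2$, uniformly over partitions. The supremum in (iii) is then $O(k_n/n)=o(1/k_n)$.

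Let $\theta_n(Q)$ minimize $\mathcal H_n^2(\mu_\theta,Q)$ to within $n^{-2}$. Then $\hat\theta_n=\theta_n(\hat\mu_n)$ is the minimum Hellinger distance estimator.

**Theorem 4.2.** Let Assumptions 4.1–4.5 hold. Let $\epsilon_n$, which may depend on the data, satisfy $4n\epsilon_n^2/k_n\to\rho$ in probability.

(i) Suppose $0<\rho<1+1/c$. Let $u\in(0,1)$ solve $u^2+u/c=\rho$, and put
$$\beta=c(1-u),\qquad J(\rho)=\tfrac12\{c(1-u)^2-(1-u)-\log u\}.$$
Then the density $\pi_n$ of $\sqrt n(\theta-\hat\theta_n)$ under $\Pi_{\epsilon_n}(\cdot\mid y_{1:n})$ satisfies
$$\int(1+|t|)\,\big|\pi_n(t)-\varphi\big(t;0,(\beta I_\star)^{-1}\big)\big|\,dt=o_p(1).$$
Moreover, $\mathrm{acc}(\epsilon_n)=n^{-d/2}\exp[-k_n\{J(\rho)+o_p(1)\}]$.

(ii) Suppose $1+1/c\le\rho\le\infty$. Then $\Pi_{\epsilon_n}[\sqrt n|\theta-\theta_\star|\le K\mid y_{1:n}]=o_p(1)$ for every $K$.

**Corollary 4.1.** In case (i), the posterior mean $\bar\theta_n$ satisfies
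$$\sqrt n(\bar\theta_n-\hat\theta_n)=o_p(1),\qquad \sqrt n\{\bar\theta_n-\theta_n(Q_n)\}\Rightarrow\mathcal N(0,I_\star^{-1}).$$
In particular, it is efficient when $Q_n=\mu_\star$.

**Corollary 4.2.** Let Assumptions 4.1–4.5 hold with $c>1$, and let $\epsilon_n$ be $\epsilon_n^\circ$ or $\hat\epsilon_n$. Then Theorem 4.2(i) applies with $\rho=1-1/c$ and $\beta=1$. If $Q_n=\mu_\star$, the total variation distance between $\Pi_{\epsilon_n}(\cdot\mid y_{1:n})$ and the exact posterior given the unbinned data is $o_p(1)$.

**Remark 4.3.** For $m=n$ we get $\beta=(3-\sqrt{1+4\rho})/2<1$, so credible sets are conservative. For $c>1$ and $0<\rho<1-1/c$ we get $\beta>1$. With an enlarged synthetic sample, lowering the tolerance too far therefore causes undercoverage.

**Remark 4.4.** Since $J(\rho)\to\infty$ as $\rho\to0$, a tolerance $o(n^{-1/2})$ has acceptance probability below $n^{-d/2}e^{-Kk_n}$ with probability tending to one, for every $K$. For $m=2n$, the calibrated rule needs only the level $n^{-d/2}2^{-\hat k/2}$, which is $n^{-d/2-o_p(1)}$ if $k_n=o(\log n)$. The exponent $d/2$ cannot be improved when proposing from the prior, because the ABC posterior density is at most $\pi/\mathrm{acc}(\epsilon)$.

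### 4.3 Robustness

Fix $r>0$ and a nonzero $\lambda\in\mathbb R^d$. Let $\mathcal B_n=\{Q:\mathcal H(Q,\mu_\star)\le r/\sqrt n\}$. For an estimator $T_n$, define
$$\mathcal R(T_n)=\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{Q\in\mathcal B_n}\mathbb E_Q\min\big[K,\ n\{\lambda'(T_n-\theta_\star)\}^2\big].$$
Call $T_n$ *regular* if, under $\mu_{\theta_\star+t/\sqrt n}$, the law of $\sqrt n(T_n-\theta_\star)-t$ has a limit that does not depend on $t$.

**Theorem 4.3.** Let Assumptions 4.1–4.4 hold. Let $\epsilon_n$ be either a non-random tolerance as in Theorem 4.2(i) or a tolerance from Corollary 4.2.

(i) We have $\mathcal R(\bar\theta_n)=(1+4r^2)\lambda'I_\star^{-1}\lambda$, and the lower limit in $n$ is a limit. No regular estimator has smaller risk.

(ii) If $\beta=1$, the equal-tailed credible interval of level $1-\eta$ for $\lambda'\theta$ covers $\lambda'\theta_n(Q)$ with probability tending to $1-\eta$, uniformly over $Q\in\mathcal B_n$.

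**Remark 4.5.** The lower bound in (i) is classical (Rieder, 1994; Kitamura et al., 2013). Its bias term appears in Theorem 4.3 of Frazier (2020), which concerns a functional of $Q$. Here the full risk bound is attained by the posterior mean computed from the data.

## 5 Examples

### 5.1 Example: General Regular Models

Let Assumption 4.1 hold, with $\mathcal Y$ Polish and $\mu_\star$ of infinite support. Let $\Theta$ be compact, and let $\theta\mapsto\mu_\theta$ be one-to-one and Hellinger continuous.

Any nested partitions generating the Borel sets satisfy Assumption 4.3. The binned scores converge by the martingale convergence theorem. Each binned model is differentiable in quadratic mean with the binned score (Le Cam and Yang, 1988), so one sufficiently fine partition gives the lower bound near $\theta_\star$. Elsewhere the bound follows by compactness, since the binned distances are continuous in $\theta$ and increase to $\mathcal H(\mu_\theta,\mu_\star)>0$.

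Now take these partitions finite. For each fixed one, conditions 4.4(i)–(iii) hold, and $k_n$ eventually equals the number of non-null cells. By a diagonal argument, Assumption 4.4 holds if the partitions are refined slowly enough, at a speed that may depend on $\theta_\star$. No further smoothness is needed.

### 5.2 Example: Mixture Model

Consider the model $(1-\omega)\mathcal N(\mu,\sigma_1^2)+\omega\mathcal N(-\mu,\sigma_2^2)$ of Frazier (2020), on a compact subset of $\{\mu<0,\ 0<\omega<1,\ \sigma_1,\sigma_2>0\}$. It is identifiable and its four scores are linearly independent. Use dyadic intervals of width of order $n^{-s}$, for any $0<s<1/2$. Assumptions 4.1 and 4.3 hold, the latter by Section 5.1.

Put $x_n=\max(\sigma_1,\sigma_2)\sqrt{2(1-s)\log n}$, evaluated at $\theta_\star$, and fix $\eta\in(0,1)$. Then $np_j\to\infty$ uniformly over the cells inside $\{|y|\le(1-\eta)x_n\}$, while
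$$n\int_{|y|>(1+\eta)x_n}(1+y^2)\,d\mu_\star=o(n^s).$$
This gives 4.4(i), with $k_n\asymp n^s\sqrt{\log n}$. Since $|\dot\ell(y)|\le C(1+y^2)$, the sum in 4.4(ii) is $O(k_n\log n)=o(\sqrt n)$. Remark 4.2 gives 4.4(iii).

### 5.3 Example: Poisson Counts with an Outlier

Let $\mu_\theta$ be Poisson with mean $\theta$. Take a standard exponential prior, singleton cells, and $m$ a fixed multiple of $n$. Assumption 4.3 follows from
$$\mathcal H^2(\mu_\theta,\mu_\star)=2-2\exp\{-(\sqrt\theta-\sqrt{\theta_\star})^2/2\}.$$
Since $p_{j+1}/p_j\to0$, the cells with $np_j<K$ contribute $O(1)$ to $k_n$, and $k_n\sim\log n/\log\log n$. The sum in 4.4(ii) is $O(\log^2n)$, and Remark 4.2 gives 4.4(iii).

Let $Q_n=(1-n^{-1})\mu_\star+n^{-1}\delta_{n^2}$, so that $n\mathcal H^2(Q_n,\mu_\star)\le2$. With probability tending to $1-e^{-1}$, the data contain the value $n^2$. A simulated sample without this value is then at distance at least $n^{-1/2}$ from the data.

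Hence, if $\sqrt n\epsilon_n<1$, every accepted sample $z_{1:m}$ contains $n^2$. The ABC posterior is a mixture of the exact posteriors given accepted samples, whose means are $(1+\sum_i z_i)/(m+1)$. On this event, therefore,
$$\bar\theta_n\ge n^2/(m+1)\to\infty .$$
So Theorems 4.2 and 4.3 cannot be extended to $\sqrt n\epsilon_n\to0$.

With $m=2n$ and the quantile tolerance, the same data give an asymptotically normal posterior with the efficient variance, at acceptance level $n^{-1/2-o_p(1)}$.

## 6 Discussion

Hellinger ABC can be efficient, calibrated and robust at the same time. It suffices to simulate a sample larger than the observed one and to place the tolerance at the right multiple of $\sqrt{k_n/n}$.

The results are limited to independent data and to distances computed on a partition. They do not cover convolution kernels or the Cramér–von Mises distance. We have not treated the boundary $\rho=0$, where Section 5.3 rules out a general uniform result. Under global misspecification we prove concentration but not a limiting shape.

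## References

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.*, 31:1015–1027.

Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. *Ann. Statist.*, 48:3699–3720.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*, 5:445–463.

Bernton, E., Jacob, P. E., Gerber, M., and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. B*, 81:235–269.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12:768–793.

Frazier, D. T. (2020). Robust and efficient approximate Bayesian computation: A minimum distance approach. arXiv:2006.14126.

Frazier, D. T., Martin, G. M., Robert, C. P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105:593–607.

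Hooker, G. and Vidyashankar, A. N. (2014). Bayesian model robustness via disparities. *TEST*, 23:556–584.

Kitamura, Y., Otsu, T., and Evdokimov, K. (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. *Econometrica*, 81:1185–1201.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.*, 16:483–520.

Legramanti, S., Durante, D., and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.*, 53:37–60.

Li, W. and Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika*, 105:301–318.

Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.*, 114:1113–1125.

Morris, C. (1975). Central limit theorems for multinomial sums. *Ann. Statist.*, 3:165–188.

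Nguyen, H. D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

Ratmann, O., Camacho, A., Meijer, A., and Donker, G. (2013). Statistical modelling of summary values leads to accurate approximate Bayesian computations. arXiv:1305.4283.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, 36:546–551.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Y., Kaji, T., and Ročková, V. (2022). Approximate Bayesian computation via classification. *J. Mach. Learn. Res.*, 23.

## Appendix A: Proofs of Main Results

The proof of Theorem 4.2 combines three classical tools: Poissonization (Morris, 1975), exponential tilting (Bahadur and Ranga Rao, 1960), and the Fourier method for local limit theorems (Stone, 1965). The lemmas are stated and proved at the end of the Appendix.

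**Notation.** Write $k=k_n$ and $q_j=Q_n(A_j)$, and let $M_j$ be the observed count in $A_j$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2$. Define
$$a_j=\sqrt{mM_j/n},\qquad b_j=\sqrt{mp_j},\qquad w_j=a_j-b_j,\qquad \gamma_j=\sqrt{mq_j}-b_j,$$
$$h_j(t)=\sqrt{m\,\mu_{\theta_\star+t/\sqrt n}(A_j)}-b_j,\qquad g_j=\frac{b_j\dot\ell_j}{2\sqrt n}.$$
Then $\|a\|^2=\|b+h(t)\|^2=m$ and $\|\gamma\|=O(1)$. By Assumptions 4.3 and 4.4(iii), for every $K$,
$$h_j(t)=t'g_j+\zeta_j(t),\qquad \sum_jg_jg_j'\to\frac c4I_\star,\qquad \sup_{0<|t|\le K\sqrt k}\frac{\|\zeta(t)\|}{|t|}=o(k^{-1/2}).\tag{1}$$
Put
$$\Delta_n=\frac{4n}m\sum_jg_jw_j,\qquad B_n=\frac{4n}m\sum_jg_j\gamma_j,\qquad \Lambda_n(t)=\tfrac12t'I_\star t-t'\Delta_n .$$

Hold the data fixed. Under $P_t$, let the $N_j$ be independent Poisson variables with means $(b_j+h_j(t))^2$, and set
$$S=\sum_jN_j,\qquad D=\sum_j(\sqrt{N_j}-a_j)^2 .$$
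Then $S$ is Poisson with mean $m$ for every $t$. Given $S=m$, the variable $D$ has the law of $m\mathcal H_n^2(\hat\mu_{\theta,m},\hat\mu_n)$ at $\theta=\theta_\star+t/\sqrt n$. For $\tau\ge0$ define
$$\Psi_\tau(t)=-\log E_te^{-2\tau D},\qquad d\tilde P_{\tau,t}=e^{\Psi_\tau(t)-2\tau D}dP_t,\qquad u_\tau=\frac1{1+\tau}.$$
The $N_j$ remain independent under $\tilde P_{\tau,t}$.

### Proof of Theorem 4.1

If $M$ is binomial$(m,q)$, then $(\sqrt{M/m}-\sqrt q)^2$ is at most $(M/m-q)^2/q$ and at most $M/m+q$. So the empirical measure $\hat\nu$ of $m$ draws from $\nu$ satisfies
$$\mathbb E\mathcal H_n^2(\hat\nu,\nu)\le2v_m(\nu)^2.\tag{2}$$
Also, $v_m$ is 1-Lipschitz for $\mathcal H_n$.

(i) Suppose $\mathcal H_n(\mu_\theta,\mu_{\theta_0})\le\delta$. By (2) and Markov's inequality, $\mathcal H_n(\hat\mu_{\theta,m},\mu_\theta)\le2v_m(\mu_{\theta_0})+2\delta$ with probability at least $1/2$. Hence
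$$\epsilon(\alpha)\le\mathcal H_n(\mu_{\theta_0},\hat\mu_n)+3\delta+2v_m(\mu_{\theta_0}).$$
On the set of $\theta$ in the statement, Lemma A.1 now gives $L_{\epsilon(\alpha)}(\theta)\le\alpha e^{-x}$. Divide by $\mathrm{acc}(\epsilon(\alpha))\ge\alpha$.

(ii) The condition on the partition gives $v_n(\nu)\to0$ and $v_m(\nu)\to0$ for each fixed $\nu$. So $\mathcal H_n(\hat\mu_n,Q)=o_p(1)$ by (2). Also $\mathbb E\hat k\le nv_n(Q)^2$, so $\log(1/\alpha_n)=o_p(n)$, while $\alpha_n\to0$. Apply (i) with a fixed near-minimizer $\theta_0$, a fixed small $\delta$, and $x=\sqrt n$. ∎

### Proof of Theorem 4.2

Let $\tau_\rho=1/u-1$ in case (i) and $\tau_\rho=0$ in case (ii). We use the lemmas with $\bar\tau=\tau_\rho+2$. Put $R_n=m\epsilon_n^2$.

Call a deterministic sequence of data sets *typical* if $\Delta_n$ is bounded, $R_n/k\to c\rho/4$, and parts (a), (b), (d), (e) of Lemma A.3 hold with $o$ and $O$ in place of $o_p$ and $O_p$. These are countably many $o_p$ relations and finitely many $O_p$ relations. Any events whose probabilities stay away from zero along a subsequence therefore contain a typical sequence along that subsequence. So it suffices to argue along typical sequences.

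**The tilt.** The map $\tau\mapsto\tilde E_{\tau,0}D$ is continuous and non-increasing. By Lemma A.4(a), after division by $k$ it converges to the strictly decreasing function $(cu_\tau^2+u_\tau)/4$.

Set $\tau_n=0$ if $R_n\ge\tilde E_{0,0}D$. Otherwise let $\tau_n$ solve $\tilde E_{\tau_n,0}D=R_n$. This is possible for large $n$, and $\tau_n\to\tau_\rho$. Writing $L(t)=L_{\epsilon_n}(\theta_\star+t/\sqrt n)$, we have
$$L(t)=\frac{e^{2\tau_nR_n-\Psi_{\tau_n}(t)}}{P_0(S=m)}F_n(t),\qquad F_n(t)=\tilde E_{\tau_n,t}\big[e^{2\tau_n(D-R_n)};\ D\le R_n,\ S=m\big].\tag{3}$$

We claim that $F_n(t_n)/F_n(0)\to1$ for every bounded sequence $t_n$. Passing to a subsequence, there are two cases.

*Case $\tau_n\sqrt k\to\infty$.* Cut $(R_n-K/\tau_n,R_n]$ into intervals of length $\delta$. By Lemma A.4(a), they all lie within $o(\sqrt k)$ of $\tilde E_{\tau_n,t_n}D$, so Lemma A.4(b) applies to them uniformly. By Lemma A.4(c), the rest of the half-line contributes at most $Ce^{-2K}/(\tau_n\sqrt{km})$. Letting $\delta\to0$ and $K\to\infty$ gives
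$$2\tau_n\sqrt{km}\,F_n(t_n)\to\big(2\pi\sigma\sqrt{u_{\tau_\rho}}\big)^{-1},\tag{4}$$
with $\sigma$ as in Lemma A.4.

*Case $\tau_n\sqrt k\to z_1<\infty$.* We may assume that $(R_n-\tilde E_{\tau_n,0}D)/\sqrt k\to z_2\in[0,\infty]$. By Lemma A.4(a) and (b), with $\xi$ standard normal,
$$\sqrt{2\pi m}\,F_n(t_n)\to \mathbb E\big[e^{2z_1(\sigma\xi-z_2)};\ \sigma\xi\le z_2\big].$$
If $z_2=\infty$, then $\tau_n=0$ eventually and the limit is read as 1.

In both cases the limit is positive and does not depend on $t_n$, which proves the claim. With (3) and Lemma A.3(d), we obtain
$$L(t)/L(0)=\exp\{-c(1-u_{\tau_\rho})\Lambda_n(t)+o(1)\}\quad\text{uniformly on compact sets.}\tag{5}$$

**Part (ii).** Here $u_{\tau_\rho}=1$, so the ratio in (5) tends to 1. The posterior mass of $\{|t|\le K\}$ therefore has upper limit at most $(K/K')^d$ for every $K'>K$.

**Part (i).** Here (4) applies. By (3), Stirling's formula and Lemma A.4(a),
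$$-\frac{\log L(0)}k\to\frac{c(1-u)-\log u}2-\frac{1-u}{u}\cdot\frac{cu^2+u}2=J(\rho).\tag{6}$$
We bound $L(t)/L(0)$ on two regions, for a large fixed $K$.

*Region $|t|>K\sqrt k$.* Assumption 4.3 gives $\|h(t)\|\ge\kappa\min(|t|,\sqrt n)$, while $\|w\|+\sqrt{R_n}\le C\sqrt k$. By Lemma A.1 and (6), for $K$ and $n$ large,
$$L(t)/L(0)\le\exp\big\{Ck-(\|h(t)\|-\|w\|-\sqrt{R_n})_+^2\big\}\le\exp\{-\kappa\min(|t|^2,n)\}.$$

*Region $|t|\le K\sqrt k$.* Summing Lemma A.4(c) over unit intervals and using (4) gives $F_n(t)/F_n(0)\le C(1+|t|^2)$. By (3) and Lemma A.3(d), $L(t)/L(0)\le Ce^{-\kappa|t|^2}$.

Choose $\delta>0$ such that $\pi$ is bounded on $\{|\theta-\theta_\star|\le\delta\}$. We then have
$$\int(1+|t|)\Big|\pi(\theta_\star+t/\sqrt n)\frac{L(t)}{L(0)}-\pi(\theta_\star)e^{-\beta\Lambda_n(t)}\Big|\,dt\to0 .$$
On $|t|\le\delta\sqrt n$ this follows from (5) and dominated convergence. The complement contributes $O(n^{(d+1)/2}e^{-\kappa n})$, because the prior has a finite mean.

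Now normalize, and recenter at $\sqrt n(\hat\theta_n-\theta_\star)=I_\star^{-1}\Delta_n+o(1)$. This gives the Gaussian limit. The same display gives $\mathrm{acc}(\epsilon_n)\asymp n^{-d/2}L(0)$, and (6) completes the proof. ∎

### Proof of Corollary 4.1

The first claim follows from the weight $1+|t|$ in Theorem 4.2(i). The second then follows from Lemma A.3(c) and (e). ∎

### Proof of Corollary 4.2

At $\rho_0=1-1/c$ we have $u=1-1/c$, $\beta=1$ and $J(\rho_0)=-\frac12\log(1-1/c)$. By Lemma A.3(b), $\hat k/k\to1$ in probability, which settles $\epsilon_n^\circ$.

It also gives $\alpha_n=n^{-d/2}\exp[-k\{J(\rho_0)+o_p(1)\}]$. The function $J$ is strictly decreasing. So Theorem 4.2(i), applied at $\rho_0\pm\eta$ for small $\eta>0$, shows that $|4n\hat\epsilon_n^2/k-\rho_0|\le\eta$ with probability tending to one.

Let $Q_n=\mu_\star$. We use Theorem 10.1 of van der Vaart (1998). Under Assumptions 4.1 and 4.2, and given uniformly consistent tests of $\theta_\star$ against each set $\{|\theta-\theta_\star|\ge\delta\}$, it states that the exact posterior of $\sqrt n(\theta-\theta_\star)$ is within $o_p(1)$ in total variation of
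$$\mathcal N\Big(I_\star^{-1}n^{-1/2}\sum_i\dot\ell(y_i),\ I_\star^{-1}\Big).$$
Rejecting when $\mathcal H_n(\hat\mu_n,\mu_\star)$ exceeds a small constant gives such tests, by (2), Assumption 4.3 and Lemma A.1. By Theorem 4.2(i) and Lemma A.3(c) and (e), the ABC posterior has the same approximation. ∎

### Proof of Theorem 4.3

Put $V=\lambda'I_\star^{-1}\lambda$. For any sequence $Q_n\in\mathcal B_n$, Corollary 4.1 and Lemma A.3(e) give
$$\sqrt n\,\lambda'(\bar\theta_n-\theta_\star)-\lambda'I_\star^{-1}B_n\Rightarrow\mathcal N(0,V).$$
Since $\|\gamma\|\le r\sqrt{m/n}$, the Cauchy–Schwarz inequality and (1) give $\limsup|\lambda'I_\star^{-1}B_n|\le2r\sqrt V$.

Conversely, take $t=xI_\star^{-1}\lambda/\sqrt V$ with $|x|<2r$, and $Q_n=\mu_{\theta_\star+t/\sqrt n}$. Then $n\mathcal H^2(Q_n,\mu_\star)\to x^2/4<r^2$, and $\lambda'I_\star^{-1}B_n\to x\sqrt V$ by (1).

For standard normal $\xi$, the quantity $\mathbb E\min\{K,V(\xi+x)^2\}$ increases with $|x|$. So the supremum in the definition of $\mathcal R(\bar\theta_n)$ converges to $\mathbb E\min\{K,V(\xi+2r)^2\}$. This tends to $(1+4r^2)V$ as $K\to\infty$.

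The limit law of a regular estimator is the convolution of $\mathcal N(0,I_\star^{-1})$ with a probability measure (van der Vaart, 1998, Theorem 8.8). Averaging its risks along $t$ and $-t$ gives $\mathcal R(T_n)\ge(1+x^2)V$ for every $|x|<2r$. This proves (i).

Part (ii) holds along every sequence $Q_n\in\mathcal B_n$ by Theorem 4.2(i) and Corollary 4.1, and hence uniformly. ∎

### A.1 Additional Lemmas

**Lemma A.1.** For every probability measure $\nu$,
$$\mu_\theta^{(m)}[\mathcal H_n(\hat\mu_{\theta,m},\nu)\le\epsilon]\le\exp\{-m(\mathcal H_n(\mu_\theta,\nu)-\epsilon)_+^2\}.$$

*Proof.* This is the convexity argument of Csiszár (1984). Suppose the event has probability $p>0$, and condition the sample on it. The conditional law has relative entropy $-\log p$ with respect to $\mu_\theta^{(m)}$. Its marginals all equal $\bar\mu$, the conditional mean of $\hat\mu_{\theta,m}$. Hence
$$-\log p\ge m\,\mathrm{KL}(\bar\mu\|\mu_\theta)\ge m\mathcal H_n^2(\bar\mu,\mu_\theta).$$
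Convexity of $\mathcal H_n^2$ gives $\mathcal H_n(\bar\mu,\nu)\le\epsilon$. Apply the triangle inequality. ∎

The next lemma concerns a single cell. Let $a,b\ge0$ and $0\le\tau\le\bar\tau$. Let $N$ be Poisson with mean $b^2$, and put
$$w=a-b,\quad Y=\sqrt N-b,\quad X=(Y-w)^2,\quad \psi(a,b)=-\log Ee^{-2\tau X},\quad d\tilde P=e^{\psi-2\tau X}dP .$$
Let $u=u_\tau$, $C_0=4\bar\tau+1$ and $W=\min(1,a+b)e^{C_0|w|}$.

**Lemma A.2.** The following hold, with constants not depending on $a$, $b$, $\tau$ or $h$.

(a) For each $q\ge1$, $\tilde E|Y|^q\le C_q(1+|w|)^q$. Also
$$w^2+\psi+\tilde EX+\tilde EX^2\le CW^2,\qquad \widetilde{\mathrm{Var}}\,N\le C(1+b^2)W^2 .$$

(b) $|\tilde EN-b^2-2(1-u)bw|\le CW^2$.

(c) For $h\ge-b$,
$$|\psi(a,b+h)-\psi(a,b)-2(1-u)(h^2-2hw)|\le\frac{C|h|W}{1+b}+Ce^{C_0|w|}h^2\min\Big(1,\frac{1+|h|}{1+b}\Big).$$

(d) Let $b\to\infty$ while $w$ and $\tau$ converge. In terms of their limits, $\psi\to2(1-u)w^2-\frac12\log u$, and under $\tilde P$ we have $Y\Rightarrow\mathcal N((1-u)w,u/4)$ with all moments.

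(e) Let $\phi(s,v)=\tilde Ee^{\mathrm isX+\mathrm ivN}$, for $|s|\le T$ and $|v|\le\pi$. Then
$$|\phi(s,v)|\le C_T(1+w^2)/(bv)^2.\tag{7}$$
For each $K$ there are $\kappa>0$ and $b_0$, depending on $K$ and $T$, such that
$$|\phi(s,v)|\le(1+\kappa s^2+\kappa b^2v^2)^{-1}\qquad\text{if }|w|\le K,\ b\ge b_0.\tag{8}$$

*Proof.* (a) Chernoff's bound and the inequality $l\log(l/b^2)-l+b^2\ge(\sqrt l-b)^2$ give
$$P(|Y|\ge x)\le2e^{-x^2}.\tag{9}$$
This also holds for a binomial variable with mean $b^2$. By Jensen's inequality,
$$0\le\psi\le2\tau EX\le C(1+w^2).\tag{10}$$
Thus $\tilde P(|Y|\ge x)\le2\exp\{C(1+w^2)-x^2\}$. This gives the moment bound, and the other bounds when $a+b\ge1$. When $a+b<1$, they follow from $e^\psi\le C$, $X\le N+a^2$ and $EN^2\le2b^2$.

(b) Assume $b>0$, the case $b=0$ being trivial. For $l\ge1$, the increment of $X$ between $N=l-1$ and $N=l$ is
$$\delta_l=1-2a(\sqrt l-\sqrt{l-1})\in[1-2a,1].$$
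Summing the identity $l\tilde P(N=l)e^{2\tau\delta_l}=b^2\tilde P(N=l-1)$ gives
$$\tilde E[Ne^{2\tau\delta_N}]=b^2.\tag{11}$$
Next, $\sqrt l\,\delta_l=\sqrt l-a-a(\sqrt l+\sqrt{l-1})^{-2}$. The last term has size at most $(1+|\sqrt l-a|)/\sqrt l$. Hence
$$N\delta_N=\sqrt N(Y-w)+O(1+\sqrt X),\qquad N\delta_N^2\le C(1+X).$$
Since $|e^x-1-x|\le Cx^2$ for $x\le2\bar\tau$, (11) and (a) give $b\{(1+\tau)\tilde EY-\tau w\}=O(1+w^2)$. Therefore
$$\tilde EN=b^2+2(1-u)bw+O(1+w^2).$$

Put $\mathcal E(a,b)=\partial_b\psi+4(1-u)w$. As $\partial_b\psi=2b-2\tilde EN/b$, we have shown that
$$|\mathcal E(a,b)|\le C(1+w^2)/b.\tag{12}$$
Equation (11) also gives $\tilde EN\le b^2e^{4\tau a}$, so $|\partial_b\psi|\le2be^{4\tau a}$. Using this for $b\le1$ and (12) for $b>1$, we get
$$|\mathcal E(a,b)|\le CW/(1+b).\tag{13}$$
The left side of (b) equals $b|\mathcal E|/2$, and $b/(1+b)\le W$.

(c) The left side is $|\int_0^h\mathcal E(a,b+x)\,dx|$. If $|h|\le1$, (13) bounds it by $C(|h|W+h^2e^{C_0|w|})/(1+b)$. If $1<|h|\le b/2$, (12) bounds it by $C(1+w^2)|h|^3/b$. If $|h|>\max(1,b/2)$, (10) bounds it by $C(1+w^2)h^2$. Each bound implies the claim in its range.

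(d) Under $P$ we have $Y\Rightarrow\mathcal N(0,1/4)$, and the weight $e^{-2\tau(Y-w)^2}$ is bounded and continuous. The limits follow from a Gaussian integral. The moments converge by (a).

(e) Let $f(l)=\tilde P(N=l)e^{\mathrm is(\sqrt l-a)^2}$, with $f(l)=0$ for $l<0$. Summation by parts gives
$$|1-e^{\mathrm iv}|^2|\phi(s,v)|\le\sum_l|f(l+1)-2f(l)+f(l-1)| .$$
For (7) it suffices to bound this sum by $C(1+w^2)/b^2$. The sum is at most 4, so we may assume $b\ge4(1+|w|)$.

We have $f(l)/f(l-1)=e^{\omega_l}$, where $\omega_l=\log(b^2/l)-(2\tau-\mathrm is)\delta_l$. If $y=\sqrt l-b$ satisfies $|y|\le b/2$, then
$$|\omega_l|\le C(1+|y|+|w|)/b\le C,\qquad|\omega_{l+1}-\omega_l|\le C/b^2 .$$
The $l$th term, which equals $|f(l)|\,|e^{\omega_{l+1}}-2+e^{-\omega_l}|$, is then at most $C|f(l)|(1+y^2+w^2)/b^2$. The other terms sum to at most $4\tilde P(|Y|\ge b/4)$. Now (a) gives (7).

For a large constant $V$, (7) implies (8) on $b|v|\ge V$. For the range $b|v|\le V$, consider any sequence as in (d). The pair $(X,(N-b^2)/b)$ converges with all moments to $((\Gamma-w)^2,2\Gamma)$, where $\Gamma$ is a nondegenerate normal variable. Every nontrivial linear combination of this limit has a density. So its covariance is nonsingular, and its characteristic function has modulus below one off the origin.

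A Taylor expansion near the origin, and locally uniform convergence elsewhere, give $|\phi|\le1-\kappa(s^2+b^2v^2)$ eventually along the sequence. Compactness of the range of $(w,\tau)$ gives (8). ∎

Let $W_j$ be the value of $W$ at $(a_j,b_j)$. By Assumption 4.4(i), we can choose $K_n\to\infty$ with $K_n^2\le\sqrt n$ such that $G=\{j:b_j\ge K_n\}$ has $\#G\sim k$. Then
$$\sum_{j\notin G}\min(1,b_j^2)=o(k),\qquad\sum_{j\notin G}b_j^2\le CK_n^2k=o(m).\tag{14}$$

**Lemma A.3.** Under Assumptions 4.1–4.5, the following hold.

(a) $\sum_jW_j^2=O_p(k)$, $\ \sum_{j\notin G}W_j^2=o_p(k)$, and $\sum_{j\in G}(k^{-1}+b_j^2/m)e^{|w_j|}=O_p(1)$.

(b) $\sum_{j\in G}w_j^2=ck/4+o_p(k)$ and $\hat k=k+o_p(k)$.

(c) $B_n=O(1)$ and $\Delta_n-B_n\Rightarrow\mathcal N(0,I_\star)$. If $Q_n=\mu_\star$, then $\Delta_n=n^{-1/2}\sum_i\dot\ell(y_i)+o_p(1)$.

(d) For each $K$, uniformly in $|t|\le K\sqrt k$ and $0\le\tau\le\bar\tau$,
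$$\Psi_\tau(t)-\Psi_\tau(0)=c(1-u_\tau)\Lambda_n(t)+o_p(1+|t|^2).$$

(e) $\sqrt n(\hat\theta_n-\theta_\star)=I_\star^{-1}\Delta_n+o_p(1)$ and $\sqrt n\{\theta_n(Q_n)-\theta_\star\}=I_\star^{-1}B_n+o(1)$.

*Proof.* Put $V_j=\sqrt{M_j}-\sqrt{nq_j}$, so that $w_j=\sqrt{m/n}\,V_j+\gamma_j$. By (9), each exponential moment of $|w_j|$ is bounded uniformly in $j$ and $n$.

The squared binned scores are uniformly integrable. Therefore
$$\sum_j|g_j|^2\chi_j\to0\quad\text{whenever }0\le\chi_j\le1\text{ and }\sum_jp_j\chi_j\to0.\tag{15}$$
This applies to $\chi_j=1\{b_j\le K\}$ for fixed $K$, by (14).

(a) Suppose $b_j<1$. Then $nq_j\le C(b_j^2+\gamma_j^2)\le C$. On $\{M_j=0\}$ we have $W_j\le Cb_j$, while
$$\mathbb E[e^{2C_0|w_j|};M_j\ge1]\le C\,\mathbb E[e^{CM_j}-1]\le Cnq_j .$$
Hence, for all $j$,
$$\mathbb EW_j\le C\{\min(1,b_j)+\gamma_j^2\},\qquad \mathbb EW_j^2\le C\{\min(1,b_j^2)+\gamma_j^2\}.\tag{16}$$
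Now use (14) and Markov's inequality.

(b) All but $\sqrt k$ cells of $G$ have $q_j\le k^{-1/2}$, and $nq_j\to\infty$ uniformly on $G$. Along any sequence of pairs of distinct such cells, $(V_j,V_{j'})$ converges to two independent $\mathcal N(0,1/4)$ variables. The moments converge by (9). Chebyshev's inequality gives $k^{-1}\sum_GV_j^2\to1/4$ in probability, and the first claim follows because $\|\gamma\|=O(1)$.

Cells in $G$ are occupied with probability tending to one uniformly. The expected number of other occupied cells is at most $\sum_{j\notin G}\min(1,nq_j)=o(k)$.

(c) The bound on $B_n$ follows from (1). We have $\Delta_n-B_n=2\sum_j\dot\ell_j\sqrt{p_j}V_j$. Let $G'=\{j:b_j>1+2\sup_n\|\gamma\|\}$, on which $q_j\ge p_j/4$.

The cells outside $G'$ contribute at most $C\sum_{j\notin G'}|g_j|(b_j+|\gamma_j|)$ in $L^1$. This tends to zero by 4.4(ii) and (15).

On $G'$, write $2V_j=(M_j-nq_j-V_j^2)/\sqrt{nq_j}$. The terms $V_j^2$ contribute at most $Cn^{-1/2}\sum_{G'}|\dot\ell_j|$ in $L^1$, which tends to zero by 4.4(ii). What remains is
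$$n^{-1/2}\sum_i\{\xi_n(y_i)-Q_n\xi_n\},\qquad \xi_n=\sum_{j\in G'}\dot\ell_j\sqrt{p_j/q_j}\,1_{A_j}.$$
Here $Q_n\xi_n\xi_n'=\sum_{G'}p_j\dot\ell_j\dot\ell_j'\to I_\star$, and $Q_n\xi_n=\sum_{G'}p_j\dot\ell_j+O(n^{-1/2})\to0$. Lindeberg's condition follows from uniform integrability, since $|\xi_n|\le2|\dot\ell_j|$ on $A_j$. If $Q_n=\mu_\star$, then $B_n=0$ and $\xi_n\to\dot\ell$ in $L^2(\mu_\star)$.

(d) Since $\|w\|=O_p(\sqrt k)$ and $\Delta_n=O_p(1)$, (1) gives, uniformly in $|t|\le K\sqrt k$,
$$\|w-h(t)\|^2-\|w\|^2=\tfrac c2\Lambda_n(t)+o_p(1+|t|^2).\tag{17}$$
It remains to sum the two error terms of Lemma A.2(c) over the cells.

The first sum is at most
$$C|t|\sum_j\frac{|g_j|W_j}{1+b_j}+C\|\zeta(t)\|\,\|W\| .$$
The last term is $o_p(|t|)$ by (1) and (a). By (16), the sum over $j$ has expectation at most
$$Cn^{-1/2}\sum_j|\dot\ell_j|\min(1,b_j^2)+C\sup_j\frac{|g_j|}{1+b_j}.$$
This tends to zero by 4.4(ii) and (15).

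For the second sum, put $\chi_j=\min\{1,\ 2/(1+b_j)+K|\dot\ell_j|\sqrt{k/n}\}$, so that $\sum_jp_j\chi_j\to0$. For large $n$ we have $|\zeta_j|\le1$, and the second sum is at most
$$C|t|^2\sum_je^{C_0|w_j|}|g_j|^2\chi_j+C\|\zeta(t)\|^2\sup_je^{C_0|w_j|}.$$
The first term is $o_p(|t|^2)$ by (15). So is the second, by (1) and the bound $\sup_je^{C_0|w_j|}\le e^{C_0}+\|W\|$.

(e) Let $\hat t=\sqrt n(\hat\theta_n-\theta_\star)$. It minimizes $\|w-h(t)\|^2$ to within $o(1)$, so $\|h(\hat t)\|\le2\|w\|+o(1)$. Assumption 4.3 gives $\hat t=O_p(\sqrt k)$. In (17), comparison with $t=0$ gives $\hat t=O_p(1)$. Comparison with $t=I_\star^{-1}\Delta_n$ then gives the first claim. For the second, replace $w$ by $\gamma$ and $\Delta_n$ by $B_n$. ∎

**Lemma A.4.** Consider a typical sequence of data sets. Let $\tau_n\to\tau\in[0,\bar\tau-1]$, and put $u=u_\tau$ and $\sigma^2=cu^3/4+u^2/8$. In (a) and (b), let $t_n$ be bounded and write $\tilde P=\tilde P_{\tau_n,t_n}$.

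(a) We have
$$\frac{\tilde ED}k\to\frac{cu^2+u}4,\qquad \frac{\Psi_{\tau_n}(t_n)}k\to\frac{c(1-u)-\log u}2,\qquad \tilde ED-\tilde E_{\tau_n,0}D=o(\sqrt k).$$

(b) We have $\sqrt{2\pi um}\,\tilde P(S=m)\to1$. Given $S=m$, $(D-\tilde ED)/\sqrt k\Rightarrow\mathcal N(0,\sigma^2)$. For $\delta>0$ and any $x_n=\tilde ED+o(\sqrt k)$,
$$\sqrt{km}\,\tilde P(x_n-\delta<D\le x_n,\ S=m)\to\frac\delta{2\pi\sigma\sqrt u}.$$

(c) For each $K$ there is $C$ such that, for all large $n$, all $x$ and all $|t|\le K\sqrt k$,
$$\sqrt{km}\,\tilde P_{\tau_n,t}(x-1<D\le x,\ S=m)\le C(1+|t|^2).$$

*Proof.* **Step 1: Gaussian approximation.** Put $b^*=b+h(t_n)$ and $w^*=a-b^*$. Since $\|h(t_n)\|=O(1)$, the corresponding weights satisfy $W_j^*\le C(W_j+|h_j|)$. So (14) and Lemma A.3(a) and (b) also hold for the starred quantities.

From $\|a\|=\|b^*\|$ we get $2\langle b^*,w^*\rangle=-\|w^*\|^2=O(k)$. Lemma A.2(b) then gives
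$$\tilde ES=m+O(k)=m+o(\sqrt m).$$

For $j\in G$, use independent quantile couplings to write
$$\sqrt{N_j}-b_j^*=(1-u)w_j^*+\tfrac12\sqrt u\,\xi_j+e_j,$$
with $\xi_j$ standard normal. Let $\eta_j$ be the $L^4$ norm of $e_j$. By Lemma A.2(a), $\eta_j\le C(1+|w_j^*|)$. By Lemma A.2(d), $\eta_j\to0$ uniformly over the cells of $G$ on which $|w_j^*|$ stays below any fixed bound. The third relation of Lemma A.3(a) therefore gives
$$\sum_{j\in G}\big(k^{-1}+b_j^{*2}/m\big)\eta_j^2(1+|w_j^*|)^2\to0 .$$
Lemma A.2(a) controls the cells outside $G$. It follows that
$$D=\sum_{j\in G}\big(\tfrac12\sqrt u\,\xi_j-uw_j^*\big)^2+D',\qquad S=\sqrt u\sum_{j\in G}b_j^*\xi_j+S',$$
where $D'$ and $S'$ are sums of independent terms satisfying
$$|ED'|+\mathrm{Var}\,D'=o(k),\qquad\mathrm{Var}\,S'=o(m)+O(K_n^2k)=o(m).$$
This gives the first limit in (a). The second follows in the same way from Lemma A.2(a) and (d).

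After centering, the main term of $D$ is
$$-u^{3/2}\sum_Gw_j^*\xi_j+\frac u4\sum_G(\xi_j^2-1).$$
We have $\sum_Gb_j^*w_j^*=\langle b^*,w^*\rangle+o(\sqrt{km})=o(\sqrt{km})$. So the two linear forms in $\xi$ are asymptotically uncorrelated. Removing their two directions from $\sum_G\xi_j^2$ changes it by $O_p(1)$ and makes it independent of both. Hence
$$\Big(\frac{D-\tilde ED}{\sqrt k},\ \frac{S-m}{\sqrt m}\Big)\Rightarrow\mathcal N\big(0,\mathrm{diag}(\sigma^2,u)\big).\tag{18}$$

**Step 2: The last claim in (a).** For $x\in[0,\bar\tau]$ let
$$H(x)=\Psi_x(t_n)-\Psi_x(0)-c(1-u_x)\Lambda_n(t_n).$$
By Lemma A.3(d), $\sup|H|\le\eta_n$ for some positive $\eta_n\to0$. The first two derivatives of $\Psi_x(t)$ in $x$ are $2\tilde E_{x,t}D$ and $-4\widetilde{\mathrm{Var}}_{x,t}D$. So $|H''|\le Ck$, by Lemma A.2(a). Taylor's formula with step $\sqrt{\eta_n/k}$ gives $|H'(\tau_n)|\le C\sqrt{\eta_nk}$. The claim follows because $\Lambda_n(t_n)$ is bounded.

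**Step 3: Proof of (c).** Let $\Phi(s,v)=\tilde E_{\tau_n,t}e^{\mathrm isD+\mathrm ivS}=\prod_j\phi_j(s,v)$. Let $f$ be a Schwartz function whose Fourier transform $\hat f$ is supported in $[-T,T]$. Then
$$\tilde E_{\tau_n,t}[f(D-x);S=m]=\frac1{4\pi^2}\int_{-T}^T\int_{-\pi}^\pi\hat f(s)e^{-\mathrm isx-\mathrm ivm}\Phi(s,v)\,dv\,ds.\tag{19}$$

Put $G_0=\{j\in G:|w_j|\le K'\}$ and $G_t=\{j\in G_0:|h_j(t)|\le K'\}$. By (1), $\#(G_0\setminus G_t)\le C|t|^2/K'^2$. By Lemma A.3(a) and (14), we can fix $K'$ so large that $\sum_{G_0}b_j^2\ge m/2$ and $\#G_t\ge k/2$ for all $|t|\le K\sqrt k$.

For $j\in G_t$, (8) gives $|\phi_j|\le(1+\kappa s^2)^{-1/4}(1+\kappa b_j^2v^2)^{-3/4}$. Multiplying these bounds,
$$\prod_{j\in G_t}|\phi_j(s,v)|\le(1+\kappa ks^2)^{-1}\Big(1+\kappa v^2\sum_{G_t}b_j^2\Big)^{-3/4}.\tag{20}$$
If $\sum_{G_t}b_j^2\ge m/4$, this gives $\iint|\Phi|\le C/\sqrt{km}$.

Otherwise, some $j\in G_0\setminus G_t$ has $b_j\ge\kappa\sqrt m/|t|$. For this cell $|h_j|\le C|t|\le b_j/2$, because $|t|^2=O(k)=o(\sqrt m)$. By (7) and $|\phi_j|\le1$,
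$$\int_{-\pi}^\pi\sup_{|s|\le T}|\phi_j(s,v)|\,dv\le\frac{C(1+|t|)}{b_j}\le\frac{C(1+|t|^2)}{\sqrt m}.$$
Combined with the first factor in (20), this gives $\iint|\Phi|\le C(1+|t|^2)/\sqrt{km}$.

In either case, (c) follows from (19) on taking $f\ge0$ with $f\ge1$ on $[-1,0]$.

**Step 4: Proof of (b).** For bounded $t_n$, choose $K'$ so large that $G_{t_n}=G_0$. Then (20) bounds $|\Phi(s/\sqrt k,v/\sqrt m)|$ by a fixed integrable function on the range of integration. Fourier inversion in $v$ alone, together with (18) and dominated convergence, gives the first two claims.

Let $\nu_n=\sqrt{km}\,\tilde P(D-x_n\in\cdot\,,\ S=m)$. By (18), (19) and dominated convergence,
$$\int f\,d\nu_n\to(2\pi\sigma\sqrt u)^{-1}\int f(x)\,dx$$
for every Schwartz function $f$ with compactly supported Fourier transform. By (c), the measures $\nu_n$ are uniformly bounded on unit intervals. So each vague limit point is a tempered measure that assigns these limiting integrals to all such $f$. These functions are dense in the Schwartz space. Every limit point is therefore $(2\pi\sigma\sqrt u)^{-1}$ times Lebesgue measure, which proves the last claim. ∎
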